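\documentclass[final]{siamart251216}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, mathtools}
\usepackage{enumerate}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Cnn}{\C^{n\times n}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}

\title{The price of fixed transfer operators for nonsymmetric two-grid methods with contractive smoothers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\headers{The price of fixed transfer operators}{}

\begin{document}
\maketitle

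\begin{abstract}
If the smoothing matrix $M^{-1}A$ of an algebraic two-grid method is normal in a $B$-inner product, then one pair of transfer operators minimizes the $B$-norm of the error operator for every number of smoothing steps. Without normality, Nabben and Rooch determined optimal pairs for at most one pre- and one post-smoothing step.

We determine how close one pair can come to being optimal for all numbers of smoothing steps, assuming only $\norm{I-M^{-1}A}_B<1$. The slowdown of a pair is the largest factor, over all tolerances up to $e^{-2}$, by which it needs more smoothing steps in one symmetric cycle than the best pair with $k$ coarse variables. For fixed $\theta\geq1$, the worst-case slowdown of the best compatible pair with $\lfloor\theta k\rfloor$ coarse variables has the exact order $k^{1/\lfloor\theta\rfloor}$. For $\theta=1$ this order is attained by a dominant invariant subspace of the smoother. If compatibility is dropped, the exponent is of order $\theta^{-2}$, for $\theta\geq4$ and systems with at least $\theta^2k$ unknowns. In both cases, order $k\log k$ coarse variables are necessary and sufficient to keep the worst-case slowdown bounded. If only tolerances down to $e^{-2L}$ are required, $\log k$ is replaced by $\log\min\{k,\sqrt L\}$.
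\end{abstract}

\section{Introduction}\label{sec:intro}

An algebraic two-grid method for a nonsingular system $Ax=b$ is determined by a smoother $M^{-1}$, by the number of smoothing steps, and by a pair $(P,R)$ of transfer operators. For Hermitian positive definite (HPD) $A$, the pairs that minimize the energy norm of the error operator are known \cite{XuZik2017,BraCaoKahFalHu2018}. For nonsymmetric $A$, pairs built from the eigenvectors of a diagonalizable $M^{-1}A$ were proposed in \cite{Ali2025}. They were shown in \cite{Krz2025} to be optimal for all numbers of smoothing steps, in norms that are built from the same eigenvectors. Nabben and Rooch \cite{NabRoo2026a} identified the underlying condition as the $B$-normality of $M^{-1}A$, where $B$ is the HPD matrix that defines the norm. For an arbitrary $B$ and a contractive smoother, they obtained optimal pairs for the cycle with adjoint post-smoothing. These pairs are compatible in the sense of \cite{SouMan2024}, that is, their coarse-grid correction is $B$-orthogonal.

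However, the result for arbitrary $B$ is restricted to at most one pre- and one post-smoothing step. Its extension to more steps in \cite[section~4]{NabRoo2026a} again assumes $B$-normality, as does the formula for several steps in \cite[Theorem~3.13]{NabRoo2026b}. For one prescribed number $\nu$ of steps the restriction is harmless, since $\nu$ steps can be regarded as a single step of another smoother. But the optimal pair then depends on $\nu$. In this article we ask how far the stronger property of the normal case survives, namely that \emph{one} pair is optimal for \emph{all} $\nu$.

We compare a fixed pair with the best pair with $k$ coarse variables, which may be chosen anew for each tolerance between $e^{-2L}$ and $e^{-2}$, where $1\leq L\leq\infty$. The slowdown of the fixed pair is the largest ratio of the numbers of smoothing steps that the two pairs need to reach such a tolerance in one symmetric cycle. Our standing assumption is $\norm{I-M^{-1}A}_B<1$, and transfer operators may be complex. The answer is governed by
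\[
    K=\min\{k,\sqrt L\}.
\]
Let $\theta\geq1$ be fixed. We prove that the worst-case slowdown of the best compatible pair with $\lfloor\theta k\rfloor$ coarse variables is of the exact order
\[
    K^{1/\lfloor\theta\rfloor},
\]
provided that $L\geq k^2$ or that $\theta$ is not an integer. For $L=\infty$ the order is therefore $k$ with $k$ coarse variables, it is still $k$ with $1.99k$ coarse variables, and it drops to $\sqrt k$ at $2k$. For a single $\nu$, nothing is gained by giving up compatibility. For all $\nu$ at once this is no longer true. With arbitrary pairs the exponent is of order $\theta^{-2}$, if $\theta\geq4$ and the system has at least $\theta^2k$ unknowns. Nevertheless, in the worst case a bounded slowdown requires order $k\log K$ coarse variables with or without compatibility, and this many suffice. The upper bounds do not grow with the size of the system, involve no condition number, and do not need diagonalizability.

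We are not aware of earlier bounds of this kind. For a fixed matrix, Yamamoto's theorem \cite{Yam1967} links the singular values of its powers to its eigenvalues, but only in the limit $\nu\to\infty$. A qualitative relative of our problem is Olsen's question on compact perturbations that are optimal for many polynomials of an operator at once, see \cite{LorShu2012}. No ranks are counted there.

\Cref{sec:prelim} contains three estimates for powers of contractions. In \cref{sec:amg} we define the slowdown and analyze coarse spaces that are invariant under the smoother. The lower bounds and the corresponding constructions are given in \cref{sec:optimal}, first for compatible and then for arbitrary pairs. That section ends with an example and a discussion of the scope of the results.

\section{Projections and powers of contractions}\label{sec:prelim}

We write $\N=\{1,2,\dots\}$, and $\log$ is the natural logarithm. The Euclidean norm and the spectral norm are denoted by $\norm{\cdot}$, and $X$ is a contraction if $\norm X\leq1$. The range, kernel and spectral radius of $X$ are $\calR(X)$, $\calN(X)$ and $\rho(X)$. For a subspace $\calU$, let $Q_\calU$ be the orthogonal projection onto $\calU^\perp$.

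The singular values of $X$ are $\sigma_1(X)\geq\sigma_2(X)\geq\cdots$, continued by zeros, and we put $\pi_j(X)=\sigma_1(X)\cdots\sigma_j(X)$. The following facts are classical, see \cite[Chapter~3]{HorJoh1991}.

\begin{proposition}\label{prop:facts}
Let $X$ and $Y$ be matrices for which $XY$ is defined.
\begin{enumerate}[(1)]
\item $\pi_j(XY)\leq\pi_j(X)\pi_j(Y)$, and multiplication by a contraction does not increase any singular value.
\item If $X$ is square, then the product of any $j$ of its eigenvalues, counted with multiplicity, has modulus at most $\pi_j(X)$.
\item $\sigma_{k+1}(X)$ is the distance from $X$ to the matrices of rank at most $k$. It equals $\norm{Q_\calU X}$ if $\calU$ is spanned by $k$ leading left singular vectors.
\end{enumerate}
\end{proposition}

For a contraction $X$ and $\ell\geq0$ we will often use the implication
\begin{equation}\label{eq:pi}
    \sigma_{k+1}(X)\leq e^{-\ell}\quad\Longrightarrow\quad
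    \pi_j(X^p)\leq e^{-p\ell(j-k)}\quad\text{for all } j,p\in\N.
\end{equation}

The first lemma turns information on one power into a bound for all powers. It uses the Gramian from Rota's similarity theorem \cite{Rot1960}. Related bounds for the singular values of solutions of Lyapunov equations are given in \cite{BakEmbSab2015}.

\begin{lemma}\label{lem:gram}
Let $X$ be a square contraction, $d\in\N_0$, $\nu\in\N$ and $\ell\geq1$, and assume $\pi_{d+1}(X^\nu)\leq e^{-(d+1)\ell}$. Then there is an orthogonal projection $Q$ with $\dim\calN(Q)\leq d$ and
\[
    \norm{QX^t}\leq\exp\Big(\frac\ell2\big(1-\lfloor t/\nu\rfloor\big)\Big)
    \leq\exp\Big(\ell-\frac{\ell t}{2\nu}\Big)\quad\text{for all }t\in\N_0.
\]
\end{lemma}
\begin{proof}
If the order of $X$ is at most $d$, take $Q=0$. Otherwise let $Y=e^{\ell/2}X^\nu$ and $H=\sum_{i=0}^NY^i(Y^i)^H$, with eigenvalues $h_1\geq h_2\geq\cdots\geq1$. Since $0\preceq H-I\preceq YHY^H$, we have
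\[
    \prod_{i=1}^{d+1}(h_i-1)\leq\pi_{d+1}(Y)^2\prod_{i=1}^{d+1}h_i
    \leq e^{-(d+1)\ell}\prod_{i=1}^{d+1}h_i.
\]
Hence $1-1/h_{d+1}\leq e^{-\ell}$, and so $h_{d+1}\leq(1-e^{-\ell})^{-1}\leq e^\ell$. Let $Q_N$ be the orthogonal projection whose kernel is spanned by $d$ leading eigenvectors of $H$. Then $\norm{Q_NY^i}^2\leq h_{d+1}\leq e^\ell$ for $i\leq N$. A limit point $Q$ of the $Q_N$ is an orthogonal projection of the same rank, and $\norm{QX^{i\nu}}\leq e^{\ell(1-i)/2}$ for all $i\in\N_0$. The claim follows because $\norm{QX^t}$ is nonincreasing in $t$.
\end{proof}

If the spectral radius is small, the projection can be removed from such a bound. The cost is a delay proportional to the dimension of its kernel.

\begin{lemma}\label{lem:remove}
Let $X$ be a square contraction with $\rho(X)\leq r$, where $0<r\leq\frac12$. Let $Q$ be an orthogonal projection with $\dim\calN(Q)\leq j$, and assume $\norm{QX^t}\leq\kappa r^t$ for all $t\in\N_0$ and some $\kappa\geq1$. Then
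\[
    \norm{X^t}\leq\kappa\,(2/r)^j\,(3r)^t\quad\text{for all }t\in\N_0.
\]
\end{lemma}
\begin{proof}
Let $Y=X^H$, so that $\norm{Y^tw}\leq\kappa r^t\norm w$ for $w\in\calR(Q)$. Fix a unit vector $x$. The vectors $x,Yx,\dots,Y^jx$ are linearly dependent modulo $\calR(Q)$. Thus $f(Y)x\in\calR(Q)$ for a nonzero polynomial $f$ of degree $h\leq j$. After scaling,
\[
    f=f_1\cdots f_h,\qquad f_i(z)=\frac{z-z_i}{\max\{1,\abs{z_i}\}},\qquad
    \abs{z_1}\geq\dots\geq\abs{z_h}.
\]
Put $x_i=f_{i+1}(Y)\cdots f_h(Y)x$. Then $x_0\in\calR(Q)$, $x_h=x$, $f_i(Y)x_i=x_{i-1}$ and $\norm{x_i}\leq2^j$. With $\kappa_i=\kappa2^jr^{-i}$ we have $\norm{Y^tx_0}\leq\kappa_0r^t$ for all $t$.

As long as $\abs{z_i}>2r$, the bound on the spectral radius gives
\[
    x_i=-\max\{1,\abs{z_i}\}\sum_{s=0}^\infty z_i^{-s-1}Y^sx_{i-1}.
\]
Since $\max\{1,\abs{z_i}\}/(\abs{z_i}-r)\leq1/r$, induction on $i$ yields $\norm{Y^tx_i}\leq\kappa_ir^t$ for these $i$.

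For the remaining $i$ we have $\abs{z_i}\leq2r\leq1$ and therefore $Yx_i=z_ix_i+x_{i-1}$. We claim that $\norm{Y^tx_i}\leq\kappa_i(3r)^t$. This is true for $t=0$, and by induction on $i$ and $t$,
\[
    \norm{Y^{t+1}x_i}\leq(2r\kappa_i+\kappa_{i-1})(3r)^t=\kappa_i(3r)^{t+1}.
\]
In all cases $\norm{Y^tx}\leq\kappa_h(3r)^t\leq\kappa(2/r)^j(3r)^t$.
\end{proof}

The last lemma limits how much faster a singular value can decay than the corresponding eigenvalue.

\begin{lemma}\label{lem:inverse}
Let $k,\nu\in\N$ and $0<\alpha<\infty$. Let $X$ be a square contraction with at least $k+1$ eigenvalues of modulus at least $e^{-\alpha}$. If $\sigma_{k+1}(X^\nu)\leq e^{-\ell}$, then
\[
    \ell/\alpha\leq2\nu+5k\lceil1/\alpha\rceil.
\]
\end{lemma}
\begin{proof}
Put $p=\lceil1/\alpha\rceil$ and $r=e^{-\alpha p}$. Let $Y$ be the restriction of $X^p$ to a $(k+1)$-dimensional invariant subspace of $X$ that belongs to such eigenvalues. For $\abs z\leq r/2$ we have
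\[
    \norm{(Y-zI)^{-1}}\leq\frac{\norm{Y-zI}^k}{\abs{\det(Y-zI)}}\leq2^k(2/r)^{k+1}.
\]
Cauchy's estimate for the series $(Y-zI)^{-1}=\sum_{i\geq1}z^{i-1}Y^{-i}$ gives $\norm{Y^{-i}}\leq2^k(2/r)^{k+i}$. For $i=\lceil\nu/p\rceil$ we also have $\norm{Y^{-i}}^{-1}\leq\sigma_{k+1}(X^{pi})\leq e^{-\ell}$. With $\log2\leq\alpha p$ we obtain $\ell\leq(3k+2i)\alpha p$, and $ip\leq\nu+p$ completes the proof.
\end{proof}

\section{Fixed transfer operators in nonsymmetric AMG}\label{sec:amg}

We use the setting of \cite{NabRoo2026a} for algebraic multigrid (AMG) with two grids. Let $A,M\in\Cnn$ be nonsingular and let $B\in\Cnn$ be HPD. The $B$-norm of a matrix is $\norm X_B=\norm{B^{1/2}XB^{-1/2}}$ and its $B$-adjoint is $X^+=B^{-1}X^HB$.

\begin{definition}
The triple $(A,M,B)$ is called an admissible problem of size $n$ if the smoothing assumption $\norm{I-M^{-1}A}_B<1$ is satisfied.
\end{definition}

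All problems below are admissible.

\subsection{The coarse-grid correction and the iteration matrices}

A pair with $n_c$ coarse variables, $1\leq n_c<n$, consists of $P,R\in\C^{n\times n_c}$ with nonsingular $R^HAP$. It defines the projection $\Pi_A=P(R^HAP)^{-1}R^HA$, and it is compatible if $\Pi_A^+=\Pi_A$. Every $P$ of full rank forms a compatible pair with $R_*=A^{-H}BP$. The two error operators are
\begin{align*}
    E_+^{\nu_1,\nu_2}(P,R)&=(I-(M^{-1}A)^+)^{\nu_2}(I-\Pi_A)(I-M^{-1}A)^{\nu_1},\\
    E^{\nu_1,\nu_2}(P,R)&=(I-M^{-1}A)^{\nu_2}(I-\Pi_A)(I-M^{-1}A)^{\nu_1}.
\end{align*}
We work with the symmetric cycle $E_+^{\nu,\nu}$ and return to $E^{\nu_1,\nu_2}$ in \cref{rem:other}. To pass to the Euclidean norm, let
\[
    S=B^{1/2}(I-M^{-1}A)B^{-1/2}\quad\text{and}\quad\Pi=B^{1/2}\Pi_AB^{-1/2}.
\]
Then $\norm S<1$ and
\begin{equation}\label{eq:euclid}
    \norm{E_+^{\nu,\nu}(P,R)}_B=\norm{(S^\nu)^H(I-\Pi)S^\nu}.
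\end{equation}
This quantity is nonincreasing in $\nu$ and tends to zero. Every $S$ with $\norm S<1$ comes from an admissible problem, for instance from $A=I-S$ and $M=B=I$.

\begin{lemma}\label{lem:reduction}
Let $1\leq k<n$.
\begin{enumerate}[(1)]
\item Every projection of rank $k$ is the matrix $\Pi$ of some pair. The pair is compatible if and only if $\Pi$ is an orthogonal projection.
\item If the pair is compatible and $\calU=\calR(\Pi)$, then $\norm{E_+^{\nu,\nu}(P,R)}_B=\norm{Q_\calU S^\nu}^2$.
\item The minimum of $\norm{E_+^{\nu,\nu}(P,R)}_B$ over all pairs with $k$ coarse variables is $\sigma_{k+1}(S^\nu)^2$. It is attained by a compatible pair.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $B^{-1/2}\Pi B^{1/2}=PW^H$ with $W^HP=I_k$ and take $R=A^{-H}W$. The similarity with $B^{1/2}$ turns $B$-adjoints into Hermitian transposes. This proves (1), and (2) follows from \cref{eq:euclid}. The matrix on the right of \cref{eq:euclid} differs from $(S^\nu)^HS^\nu$ by a matrix of rank at most $k$. Hence (3) follows from (2) and \cref{prop:facts}~(3).
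\end{proof}

Statement (3) is the optimality result of \cite[section~4]{NabRoo2026a}, applied to $\nu$ smoothing steps at once.

\subsection{The slowdown}

From now on, $k\in\N$ with $k<n$ and $L\in[1,\infty]$ are given, and $K=\min\{k,\sqrt L\}$. The variable $\ell$ is always finite.

\begin{definition}\label{def:slowdown}
For a pair $(P,R)$ and $\ell>0$ let
\begin{align*}
    \tau_{P,R}(\ell)&=\min\{\nu\in\N:\norm{E_+^{\nu,\nu}(P,R)}_B\leq e^{-2\ell}\},\\
    \tau_k(\ell)&=\min\{\nu\in\N:\sigma_{k+1}(S^\nu)\leq e^{-\ell}\}.
\end{align*}
The slowdown of $(P,R)$ is
\[
    \Gamma_{k,L}(P,R)=\sup_{1\leq\ell\leq L}\frac{\tau_{P,R}(\ell)}{\tau_k(\ell)}.
\]
\end{definition}

By \cref{lem:reduction}~(3), $\tau_k(\ell)$ is the minimum of $\tau_{P,R}(\ell)$ over all pairs with $k$ coarse variables. If $M^{-1}A$ is $B$-normal, then $S$ is normal and its powers have common leading singular vectors. In that case some compatible pair with $k$ coarse variables has slowdown one.

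For a subspace $\calU$ we put
\[
    \tau_\calU(\ell)=\min\{\nu\in\N:\norm{Q_\calU S^\nu}\leq e^{-\ell}\}.
\]
This equals $\tau_{P,R}(\ell)$ for a compatible pair with $\calR(\Pi)=\calU$. It does not increase if $\calU$ is enlarged. To construct a compatible pair with $n_c$ coarse variables, it is therefore enough to give a subspace of dimension at most $n_c$. We abbreviate $\nu_*=\tau_k(1)$ and note that $\tau_k(\ell)\geq\nu_*$ for $\ell\geq1$.

\subsection{Smoothing and invariant subspaces}

Order the eigenvalues of $M^{-1}A$ such that $\abs{1-\lambda_1}\geq\dots\geq\abs{1-\lambda_n}$. Fix a Schur decomposition of $S$ with the diagonal $1-\lambda_1,\dots,1-\lambda_n$. For $d<n$ let $\calV_d$ be the span of the first $d$ Schur vectors, and let
\[
    \alpha_d=-\log\abs{1-\lambda_{d+1}}\in(0,\infty].
\]
If $M^{-1}A$ is diagonalizable, $B^{-1/2}\calV_d$ is the range of an eigenvector interpolation $P_\#$ as in \cite{Ali2025,Krz2025,NabRoo2026a}. We combine it with $R_*$ in place of the left eigenvectors used there. In the Schur basis we have
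\[
    S=\begin{bmatrix}S_1&*\\0&T\end{bmatrix},\qquad S_1\in\C^{d\times d},\qquad
    \norm{Q_{\calV_d}S^t}=\norm{T^t},\qquad\rho(T)=e^{-\alpha_d}.
\]

The next lemma says that if the eigenvalues of $S_1$ decay slowly, then few slow directions are left for $T$.

\begin{lemma}\label{lem:deflate}
Let $k\leq d<n$, $\nu\in\N$ and $\ell\geq1$ with $\sigma_{k+1}(S^\nu)\leq e^{-\ell}$. Put $\beta=\min\{\alpha_d,\ell/\nu\}$. Then there is an orthogonal projection $Q$ on $\calV_d^\perp$ with
\[
    \dim\calN(Q)\leq\frac{2k\beta\nu}{\ell}\quad\text{and}\quad
    \norm{QT^t}\leq\exp\Big(\ell-\frac{\ell t}{4\nu}\Big)\quad\text{for all }t\in\N_0.
\]
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:piT}
    \pi_i(T^\nu)\leq e^{k\beta\nu-i\ell}\quad\text{for all }i\in\N.
\end{equation}
We may assume $i\leq n-d$. If $\beta\nu=\ell$, then \cref{eq:piT} follows from $\pi_i(T^\nu)\leq\pi_i(S^\nu)$ and \cref{eq:pi}. Otherwise $\beta=\alpha_d<\ell/\nu$. Let $U$ and $V$ contain $i$ leading left and right singular vectors of $T^\nu$. The matrix $(I_d\oplus U)^HS^\nu(I_d\oplus V)$ is block triangular, and its determinant gives
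\[
    e^{-d\beta\nu}\pi_i(T^\nu)\leq\abs{\det S_1}^\nu\pi_i(T^\nu)
    \leq\pi_{d+i}(S^\nu)\leq e^{-\ell(d+i-k)}.
\]
Since $(d-k)(\beta\nu-\ell)\leq0$, we again obtain \cref{eq:piT}.

For $j=\lfloor2k\beta\nu/\ell\rfloor$ it follows that $\pi_{j+1}(T^{2\nu})\leq e^{2k\beta\nu-2(j+1)\ell}\leq e^{-(j+1)\ell}$. Now apply \cref{lem:gram} to $T$ with $j$ and $2\nu$.
\end{proof}

\begin{theorem}\label{thm:schur}
Under the assumptions of \cref{lem:deflate}, for every $\ell'>0$ we have
\[
    \tau_{\calV_d}(\ell')\leq7k+72\,\frac{k\nu}{\ell}+20\,\frac{\ell+\ell'}{\beta},
    \qquad\text{where}\quad\frac1\beta\leq\frac{d+1}{d+1-k}\cdot\frac\nu\ell.
\]
\end{theorem}
\begin{proof}
Let $Q$ be as in \cref{lem:deflate} and $j=\dim\calN(Q)$. Then $j\leq2k$ and $j/\beta\leq2k\nu/\ell$. Put $p=\lceil12/\beta\rceil$ and $r=e^{-\beta p/4}\leq e^{-3}$. The contraction $X=T^p$ satisfies $\rho(X)\leq r$ and $\norm{QX^i}\leq e^\ell r^i$. Since $3\leq r^{-1/2}$, \cref{lem:remove} gives
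\[
    \norm{T^{pi}}\leq e^\ell(2/r)^j(3r)^i\leq e^\ell r^{(i-3j)/2}.
\]
The right-hand side is at most $e^{-\ell'}$ for $i=3j+\lceil8(\ell+\ell')/(\beta p)\rceil$. Therefore
\[
    \tau_{\calV_d}(\ell')\leq(3j+1)\Big(1+\frac{12}\beta\Big)+\frac{8(\ell+\ell')}\beta
    \leq7k+72\,\frac{k\nu}\ell+20\,\frac{\ell+\ell'}\beta.
\]
Finally, \cref{prop:facts}~(2) and \cref{eq:pi} yield $e^{-(d+1)\alpha_d\nu}\leq e^{-\ell(d+1-k)}$. This proves the bound for $1/\beta$.
\end{proof}

\begin{corollary}\label{cor:schur}
For all $\ell\geq1$ the following statements hold.
\begin{enumerate}[(1)]
\item $\tau_{\calV_k}(\ell)\leq160\,k\,\tau_k(\ell)$.
\item If $n>2k$ and $\omega\geq1$, then $\tau_{\calV_{2k}}(\omega\ell)\leq160\,\omega\max\{\tau_k(\ell),k\nu_*\}$.
\item If $\alpha_k\geq1/(4\nu_*)$, then $\tau_{\calV_k}(\ell)\leq960\max\{\tau_k(\ell),k\nu_*\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
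Let $\nu=\tau_k(\ell)$. \Cref{thm:schur} can be applied with $(\nu,\ell)$ and with $(\nu_*,1)$.

(1) The first choice gives the bound $7k+72k\nu+40(k+1)\nu\leq159k\nu$.

(2) Here $(d+1)/(d+1-k)\leq2$. If $\ell\geq k$, the first choice gives $7k+72\nu+40(1+\omega)\nu$. If $\ell<k$, the second gives $7k+72k\nu_*+40(1+\omega k)\nu_*$. Both are at most $159\,\omega\max\{\nu,k\nu_*\}$.

(3) If $\ell<k$, we use the second choice. Then $1/\beta\leq4\nu_*$, and the bound is at most $7k+72k\nu_*+160k\nu_*$. If $\ell\geq k$, we use the first choice. By \cref{lem:inverse},
\[
    \ell/\beta=\max\{\nu,\ell/\alpha_k\}\leq2\nu+20k\nu_*,
\]
which is trivially true for $\alpha_k=\infty$. The bound is at most $7k+152\nu+800k\nu_*$.
\end{proof}

Thus $\calV_{2k}$ is within a constant factor of the optimum for every tolerance that requires at least $k\nu_*$ smoothing steps. Only the step counts between $\nu_*$ and $k\nu_*$ remain to be served by other means.

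\section{Optimal fixed transfer operators}\label{sec:optimal}

\subsection{Compatible transfer operators}

We begin with the lower bound. The example consists of independent upwind transport problems with very different lengths and damping rates. For each of $m+1$ tolerances, a different one of them has to be represented in the coarse space.

\begin{theorem}\label{thm:lower}
Let $m\in\N$ and $0<\eta<1$. For every sufficiently large $n$ there is an admissible problem with real bidiagonal $A$ and $M=B=I$ such that every compatible pair with $n_c<(1-\eta)(m+1)k$ coarse variables satisfies
\[
    \Gamma_{k,L}(P,R)\geq\frac\eta4K^{1/m}.
\]
\end{theorem}
\begin{proof}
Let $q=\lfloor K^{1/m}\rfloor$. If $q=1$, take $S=0$, for which every pair has slowdown one. Now let $q\geq2$.

For $0\leq j<m$ put $h_j=q^{j+1}-q^j\leq k$. Write $k$ as a sum of $b_j=\lceil k/h_j\rceil\leq2k/h_j$ integers between $1$ and $h_j$. For each summand $h$ take a nilpotent Jordan block of order $q^j+h$, and let $N_j$ be the direct sum of these blocks. Then $N_j^{q^j}$ has rank $k$ and $N_j^{q^{j+1}}=0$. With $N_m=I_k$ we define
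\[
    S=\bigoplus_{j=0}^m\exp(-q^{j-1})N_j\oplus0\quad\text{and}\quad A=I-S,
\]
where the zero block fills up the size to $n$. Clearly $\norm S<1$.

Let $0\leq j\leq m$ and $\ell_j=q^{2j}\in[1,L]$. In $S^{q^j}$ the blocks before the $j$th vanish, the $j$th has rank $k$, and the later ones have norm at most $e^{-\ell_j}$. Hence $\tau_k(\ell_j)\leq q^j$.

Put $u=1+\lfloor\eta(q-1)/2\rfloor$. Then $u\leq(q+1)/2\leq3q/4$. Moreover, $2u>\eta(q-1)/2+\eta$, so that $u>\eta(q+1)/4>\eta K^{1/m}/4$. Suppose that a compatible pair has slowdown at most $u$, and let $Q=I-\Pi$. Then $\norm{QS^{uq^j}}\leq e^{-\ell_j}$ for all $j$.

Let $\calU_j$ be the range of $N_j^{uq^j}$, regarded as a subspace of $\C^n$. We have $\dim\calU_m=k$, and
\[
    \dim\calU_j\geq k-b_j(u-1)q^j\geq k\Big(1-\frac{2(u-1)}{q-1}\Big)\geq(1-\eta)k
    \quad\text{for }j<m.
\]
The powers of $N_j$ are partial isometries. Thus every $y\in\calU_j$ is of the form $S^{uq^j}x$ with $\norm x=e^{u\ell_j/q}\norm y$, and consequently $\norm{Qy}\leq e^{-\ell_j/4}\norm y$. The spaces $\calU_j$ are mutually orthogonal. For $y$ in their sum, the Cauchy--Schwarz inequality gives
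\begin{equation}\label{eq:slack}
    \norm{Qy}^2\leq\sum_{j=0}^\infty e^{-4^j/2}\,\norm y^2\leq\tfrac34\norm y^2.
\end{equation}
So $\Pi$ is injective on this sum, and $n_c\geq(1-\eta)(m+1)k$. Every compatible pair with fewer coarse variables therefore has slowdown greater than $u$.
\end{proof}

Since $\eta$ can be small, the exponent $1/m$ persists almost up to $(m+1)k$ coarse variables. The next theorem shows that it is already reached with $mk$.

\begin{theorem}\label{thm:upper}
Let $m\in\N$. Every admissible problem of size $n>mk$ has a compatible pair with $mk$ coarse variables and
\[
    \Gamma_{k,\infty}(P,R)\leq960\,k^{1/m}.
\]
For $m=1$ one can take $\calR(P)=B^{-1/2}\calV_k$ and $R=R_*$.
\end{theorem}
\begin{proof}
For $m=1$ this is \cref{cor:schur}~(1). Let $m\geq2$. We distinguish two cases.

\emph{Case $\alpha_k\geq1/(4\nu_*)$.} Put $\gamma=k^{1/m}$ and $t_i=\lfloor\gamma^i\nu_*\rfloor$. For $\ell\geq1$, the integer $\tau_k(\ell)$ either lies in an interval $[\gamma^{i-1}\nu_*,\gamma^i\nu_*)$ with $1\leq i<m$ or is at least $\gamma^{m-1}\nu_*$. Hence
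\begin{equation}\label{eq:alternative}
    \tau_k(\ell)\leq t_i\leq\gamma\tau_k(\ell)\ \text{ for some }1\leq i<m,
    \qquad\text{or}\qquad k\nu_*\leq\gamma\tau_k(\ell).
\end{equation}
Let $\calU_i$ be spanned by $k$ leading left singular vectors of $S^{t_i}$, and let $\calU=\calV_k+\calU_1+\dots+\calU_{m-1}$. In the first alternative, $\norm{Q_\calU S^{t_i}}\leq\sigma_{k+1}(S^{t_i})\leq e^{-\ell}$, so $\tau_\calU(\ell)\leq\gamma\tau_k(\ell)$. In the second, \cref{cor:schur}~(3) gives $\tau_\calU(\ell)\leq960\gamma\tau_k(\ell)$.

\emph{Case $\alpha_k<1/(4\nu_*)$.} We show that $2k$ coarse variables give a slowdown of at most $12$. For $i\in\N_0$ put $a_i=2^i/\nu_*$. Let $s_i$ be the least integer $s\geq\nu_*$ with $\sigma_{k+1}(S^s)\leq e^{-a_is}$, and discard the indices for which there is none. In particular $s_0=\nu_*$. We apply \cref{lem:deflate} with $d=k$ and $(\nu,\ell)=(s_i,a_is_i)$. This yields orthogonal projections $Q_i$ on $\calV_k^\perp$ with
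\[
    \dim\calN(Q_i)\leq2k\alpha_k/a_i<2^{-i-1}k.
\]
The space $\calU=\calV_k+\sum_i\calN(Q_i)$ has dimension at most $2k$, and
\[
    \norm{Q_\calU S^t}\leq\norm{Q_iT^t}\leq\exp(a_is_i-a_it/4).
\]
Given $\ell\geq1$, let $\nu=\tau_k(\ell)$ and let $i\in\N_0$ be minimal with $\ell<2a_i\nu$. Then $i=0$ or $\ell\geq a_i\nu$. In either case $s_i$ exists and $s_i\leq\nu$. It follows that $\norm{Q_\calU S^{12\nu}}\leq e^{-2a_i\nu}\leq e^{-\ell}$.
\end{proof}

For finite $L$ one can do better. We state the construction as a covering of the tolerances by $m$ small subspaces, and with an additional accuracy parameter $\omega$, because it is needed in this form for arbitrary pairs.

\begin{proposition}\label{prop:cover}
Let an admissible problem and $m,\omega\in\N$ be given.
\begin{enumerate}[(1)]
\item Let $L<\infty$, $d\geq k$ and $p=\lceil(d+1)/(d+1-k)\rceil$. There are subspaces $\calU_1,\dots,\calU_m$ of dimension at most $d$ with
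\[
    \min_i\tau_{\calU_i}(\omega\ell)\leq4p\,\omega\,L^{1/(2m)}\,\tau_k(\ell)
    \quad\text{for }1\leq\ell\leq L.
\]
\item Let $L\leq\infty$ and $n>2k$. There are subspaces $\calU_1,\dots,\calU_m$ of dimension $2k$ with
\[
    \min_i\tau_{\calU_i}(\omega\ell)\leq160\,\omega\,K^{1/m}\,\tau_k(\ell)
    \quad\text{for }1\leq\ell\leq L.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Put $\gamma=L^{1/(2m)}$. Then $[1,L]$ is the union of $m$ intervals of the form $J=[\ell_0,\gamma^2\ell_0]$, and we construct one subspace for each. Let
\[
    J_0=\{\ell\in J:\tau_k(\ell)\leq\gamma\tau_k(\ell_0)\}.
\]
Since $\tau_k$ is lower semicontinuous, $J_0$ is compact and $\tau_k(\ell)/\ell$ attains its minimum over $J_0$ at some $\hat\ell$. Let $\hat\nu=\tau_k(\hat\ell)$. By \cref{eq:pi} we have $\pi_{d+1}(S^{p\hat\nu})\leq e^{-(d+1)\hat\ell}$. \Cref{lem:gram} gives a subspace $\calU$ of dimension at most $d$ with
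\[
    \tau_\calU(\omega\ell)\leq p\hat\nu\,\lceil1+2\omega\ell/\hat\ell\,\rceil
    \leq2p\,(\hat\nu+\omega\ell\hat\nu/\hat\ell\,).
\]
Let $\ell\in J$. Then $\hat\nu\leq\gamma\tau_k(\ell_0)\leq\gamma\tau_k(\ell)$. If $\ell\in J_0$, then $\ell\hat\nu/\hat\ell\leq\tau_k(\ell)$. If not, then
\[
    \ell\hat\nu/\hat\ell\leq\ell\,\tau_k(\ell_0)/\ell_0\leq\gamma^2\tau_k(\ell_0)\leq\gamma\tau_k(\ell).
\]
In both cases $\tau_\calU(\omega\ell)\leq4p\omega\gamma\tau_k(\ell)$.

(2) If $K=\sqrt L$, use (1) with $d=2k$ and $p=2$, and enlarge the subspaces if necessary. If $K=k$, we use \cref{eq:alternative}, which holds for every $m\in\N$ and does not depend on $\alpha_k$. For $i<m$ let $\calU_i$ be spanned by $2k$ leading left singular vectors of $S^{2\omega t_i}$, and let $\calU_m=\calV_{2k}$. In the first alternative, \cref{eq:pi} yields
\[
    \sigma_{2k+1}(S^{2\omega t_i})\leq\pi_{2k+1}(S^{2\omega t_i})^{1/(2k+1)}\leq e^{-\omega\ell},
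\]
so that $\tau_{\calU_i}(\omega\ell)\leq2\omega k^{1/m}\tau_k(\ell)$. In the second, apply \cref{cor:schur}~(2).
\end{proof}

Together these results determine the order of the optimal slowdown.

\begin{corollary}\label{cor:staircase}
Let $\theta\geq1$ and $n_c=\lfloor\theta k\rfloor$. Assume that $L\geq k^2$ or $\theta\notin\N$. Then
\[
    c_\theta K^{1/\lfloor\theta\rfloor}\leq\sup_{(A,M,B)}\ \inf_{(P,R)}\Gamma_{k,L}(P,R)
    \leq C_\theta K^{1/\lfloor\theta\rfloor}.
\]
Here the supremum is over all admissible problems of size $n>n_c$, the infimum is over all compatible pairs with $n_c$ coarse variables, and $c_\theta,C_\theta>0$ depend only on $\theta$.
\end{corollary}
\begin{proof}
Let $m=\lfloor\theta\rfloor$. The lower bound is \cref{thm:lower} with $\eta=(m+1-\theta)/(2m+2)$. If $L\geq k^2$, then $K=k$ and the upper bound is \cref{thm:upper}. Otherwise $K=\sqrt L$ and $\theta>m$. Take the sum of the subspaces in \cref{prop:cover}~(1) with $\omega=1$ and $d=\lfloor\theta k/m\rfloor$. Its dimension is at most $md\leq n_c$, and $d+1>\theta k/m$ gives $p\leq\lceil\theta/(\theta-m)\rceil$.
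\end{proof}

\subsection{Arbitrary transfer operators}

So far we have combined several subspaces by adding them. For the symmetric cycle a weaker condition is sufficient. The form $y^H(I-\Pi)x$ only has to vanish when $x$ and $y$ lie in the same subspace. An oblique projection of much smaller rank can achieve this. We find it with the rank reduction argument of Barvinok \cite{Bar1995} and Pataki \cite{Pat1998}, which we repeat in the proof.

\begin{theorem}\label{thm:upperobl}
Let $g\in\N$. Every admissible problem of size $n\geq6g^2k$ has a pair with at most $4gk$ coarse variables and
\[
    \Gamma_{k,L}(P,R)\leq160\,(5+\log g)\,K^{1/g^2}.
\]
\end{theorem}
\begin{proof}
Apply \cref{prop:cover}~(2) with $m=g^2$ and $\omega=2+\lceil\log(6g)\rceil\leq5+\log g$. Let $\Pi_i$ be the orthogonal projection onto $\calU_i$, and let $\calU=\sum_i\calU_i$, so that $\dim\calU\leq2g^2k$. Consider the Hermitian matrices $Z$ with
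\[
    \calR(Z)\subseteq\calU,\qquad0\preceq Z\preceq gI,\qquad\Pi_iZ\Pi_i=\Pi_i\quad(1\leq i\leq g^2).
\]
They form a compact convex set that contains the orthogonal projection onto $\calU$. Let $Z$ be an extreme point at which the trace is minimal. Then $\tr Z\leq2g^2k$, so at most $2gk$ eigenvalues of $Z$ are equal to $g$.

Let $f$ be the number of eigenvalues in the open interval $(0,g)$. The Hermitian matrices $\Delta$ with range in the span of the corresponding eigenvectors form a real space of dimension $f^2$. The conditions $\Pi_i\Delta\Pi_i=0$ are $g^2(2k)^2$ real linear equations. If $f>2gk$, they have a solution $\Delta\neq0$, and $Z\pm\varepsilon\Delta$ belong to the convex set for small $\varepsilon$. This is impossible. Hence $r=\rank Z\leq4gk$.

Write $Z=FZ_0F^H$, where $F\in\C^{n\times r}$ has orthonormal columns in $\calU$ and $0\preceq Z_0\preceq gI_r$. Since $n-\dim\calU\geq r$, there is $G\in\C^{n\times r}$ with orthonormal columns in $\calU^\perp$. Define
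\[
    \Pi=\big(FZ_0+G(I_r-Z_0)\big)(F+G)^H.
\]
The product of the two factors in reverse order is $I_r$. Thus $\Pi$ is a projection of rank $r$, and it belongs to a pair by \cref{lem:reduction}~(1). The factors have norms at most $\sqrt2g$ and $\sqrt2$, so $\norm{I-\Pi}\leq3g$. Furthermore $\Pi_i\Pi\Pi_i=\Pi_iZ\Pi_i=\Pi_i$, which implies
\[
    I-\Pi=Q_{\calU_i}(I-\Pi)+\Pi_i(I-\Pi)Q_{\calU_i}.
\]
By \cref{eq:euclid} we get $\norm{E_+^{t,t}(P,R)}_B\leq6g\norm{Q_{\calU_i}S^t}$ for all $i$ and $t$. Since $6ge^{-\omega\ell}\leq e^{-2\ell}$ for $\ell\geq1$, we conclude that $\tau_{P,R}(\ell)\leq\min_i\tau_{\calU_i}(\omega\ell)$.
\end{proof}

The next theorem shows that this quadratic gain is best possible, and that it disappears if the slowdown has to stay bounded. In the example, long transport chains feed short ones. Each tolerance then prescribes one principal submatrix of $\Pi$, and a graph determines which submatrices these are.

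\begin{theorem}\label{thm:lowerobl}
Let $u,m\in\N$ with $(8u+8)^{m+1}\leq K$. For every sufficiently large $n$ there is an admissible problem with real $A$ and $M=B=I$ such that every pair with $\Gamma_{k,L}(P,R)\leq u$, compatible or not, has
\[
    n_c\geq\frac k{16}\max\Big\{\sqrt m,\ \frac m{1+e^{4u}}\Big\}
\]
coarse variables.
\end{theorem}
\begin{proof}
Put $h=2u+2$ and $q=4h\geq16$. Let $k'$ be the largest multiple of $q^{m+1}$ with $k'\leq k$, so that $k'\geq k/2$. Fix a simple graph without isolated vertices and with at most $m$ edges, numbered $j=1,2,\dots$. The graph will be chosen at the end.

\emph{Construction.} We define $S$ on an orthonormal basis that is divided into chains, and we take $A=I-S$. Every vertex has $k'/q$ short chains $y_1,\dots,y_h$ with
\[
    Sy_v=e^{-2}y_{v+1},\qquad y_{h+1}=0.
\]
Edge $j$ has $k'/q^{j+1}$ long chains $x_1,\dots,x_{q^{j+1}}$, which span a space $\calX_j$ of dimension $k'$. We put $x_s=0$ for $s>q^{j+1}$. A position $p$ of such a chain is called an outlet if $h$ divides $p$ and $q^{j+1}/2\leq p<q^{j+1}$. Edge $j$ has $k'/(2h)=2k'/q$ outlets in total. We match them bijectively with the short chains of its two endpoints. With $\delta_j=\exp(-q^j)$ let
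\[
    Sx_p=\begin{cases}\delta_j(x_{p+1}+y_1)&\text{if $p$ is an outlet matched with $y_1,\dots,y_h$},\\
    \delta_jx_{p+1}&\text{otherwise}.\end{cases}
\]
All remaining basis vectors are mapped to zero. Then $\norm S\leq e^{-2}+\sqrt2\sum_j\delta_j<e^{-1}$, and so $\tau_k(1)=1$.

For given $s$ and $t$, there is at most one outlet $p\geq s$ with $v=s+t-p\in\{1,\dots,h\}$. If there is none, then $S^tx_s=\delta_j^tx_{s+t}$. If there is one, then
\begin{equation}\label{eq:orbit}
    S^tx_s=\delta_j^t\big(x_{p+v}+(e^2\delta_j)^{1-v}y_v\big),
\end{equation}
where $y_v$ belongs to the chain matched with $p$.

\emph{Optimal numbers of steps.} Since the last outlet is $q^{j+1}-h$, the power $S^{q^{j+1}}$ vanishes on $\calX_j$. For $t\geq h$, the power $S^t$ vanishes on the short chains, and it maps the basis of $\calX_j$ to mutually orthogonal vectors of norm at most $\sqrt2\delta_j^{t-h}$. For $t=q^j$ we have $t-h\geq3t/4$. Restricting $S^{q^j}$ to $\calX_j^\perp$, which has codimension $k'\leq k$, we find
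\[
    \sigma_{k+1}(S^{q^j})\leq\sqrt2\sum_{i>j}\exp\big(-\tfrac34q^{i+j}\big)\leq e^{-\ell_j},
    \qquad\ell_j=\tfrac12q^{2j+1}\in[1,L].
\]
Thus $\tau_k(\ell_j)\leq q^j$. A pair with slowdown at most $u$ must therefore satisfy
\begin{equation}\label{eq:forced}
    \norm{(S^u)^H(I-\Pi)S^u}\leq1\quad\text{and}\quad
    \norm{(S^{uq^j})^H(I-\Pi)S^{uq^j}}\leq e^{-2\ell_j}.
\end{equation}

\emph{Consequences for $\Pi$.} We call $y_v$ a tail vector if $u+2\leq v\leq h$. Every vertex has $k'/8\geq k/16$ tail vectors. Let the columns of $Y_j$ be the tail vectors of the two endpoints of edge $j$. Let $X_j$ arise from $Y_j$ by replacing each column $y_v$ by $(e^2\delta_j)^{v-1}x_{p+v}$, where $p$ is the outlet of edge $j$ matched with the chain of $y_v$.

For a tail vector we have $y_v=e^{2u}S^uy_{v-u}$. We also have $x_{p+v}=\delta_j^{-u}S^ux_{p+v-u}$, because there is no outlet strictly between $p$ and $p+h$. Finally, $t=uq^j$ satisfies $v\leq t\leq p$, so \cref{eq:orbit} applies with $s=p+v-t$. Hence there are matrices $Y_j'$, $X_j'$, $Z_j'$, each with orthogonal columns, such that
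\begin{align*}
    Y_j&=S^uY_j', & \norm{Y_j'}&=e^{2u},\\
    X_j&=S^uX_j', & \norm{X_j'}&\leq\delta_j^{-u}(e^2\delta_j)^{u+1}=e^{2u+2}\delta_j,\\
    Y_j+X_j&=S^{uq^j}Z_j', & \norm{Z_j'}&\leq\delta_j^{-uq^j}=\exp(uq^{2j}).
\end{align*}
Expanding $(Y_j+X_j)^H(I-\Pi)(Y_j+X_j)$ and using \cref{eq:forced}, we obtain
\[
    \norm{Y_j^H(I-\Pi)Y_j}\leq\exp\big(-(q-2u)q^{2j}\big)+2e^{4u+2}\delta_j+e^{4u+4}\delta_j^2.
\]
The first and the last term are at most $\delta_j$, since $4u+4=q/2$. Therefore
\begin{equation}\label{eq:edge}
    \norm{Y_j^H(I-\Pi)Y_j}\leq e^{4u+4}\delta_j\leq\exp(-q^j/2).
\end{equation}
Now let the columns of $Y$ be all tail vectors, and let $D=Y^H(I-\Pi)Y$, partitioned into blocks according to the vertices. By \cref{eq:forced}, $\norm D\leq e^{4u}$. The matrix $I-D=Y^H\Pi Y$ has rank at most $n_c$, and \cref{eq:edge} bounds the four blocks of $D$ that belong to edge $j$.

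\emph{Choice of the graph.} First take the complete graph on $g$ vertices, where $g$ is maximal with $g(g-1)/2\leq m$. Then $g\geq\sqrt m$. Every block of $D$ belongs to an edge, so $\norm D\leq4\sum_j\exp(-q^j/2)<1$. Hence $I-D$ is nonsingular and $n_c\geq gk/16\geq\sqrt m\,k/16$.

Next take $m$ disjoint edges. Then $D$ has order at least $mk/8$, and by \cref{eq:edge} its diagonal entries have modulus at most $\frac12$. Thus
\[
    \frac{mk}{16}\leq\abs{\tr(I-D)}\leq n_c\norm{I-D}\leq n_c(1+e^{4u}).
\]
We use whichever graph gives the larger bound.
\end{proof}

\begin{corollary}\label{cor:oblique}
Let $\theta\geq4$. Then
\[
    \frac1{24}K^{1/(258\theta^2)}\leq\sup_{(A,M,B)}\ \inf_{(P,R)}\Gamma_{k,L}(P,R)
    \leq160\,(5+\log\theta)\,K^{64/\theta^2}.
\]
Here the supremum is over all admissible problems of size $n\geq\theta^2k$, and the infimum is over all pairs with at most $\theta k$ coarse variables.
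\end{corollary}
\begin{proof}
The upper bound is \cref{thm:upperobl} with $g=\lfloor\theta/4\rfloor\geq\theta/8$. For the lower bound let $m=\lfloor256\theta^2\rfloor+1$ and $x=K^{1/(m+1)}/8$. Since $m+1\leq258\theta^2$, it suffices to force a slowdown of at least $x/3$. If $x<2$, take $S=0$. Otherwise apply \cref{thm:lowerobl} with $u=\lfloor x\rfloor-1\geq x/3$, and note that $\sqrt m\,k/16>\theta k$.
\end{proof}

\begin{corollary}\label{cor:klogk}
Let $K>1$.
\begin{enumerate}[(1)]
\item Every admissible problem of size $n>2k\lceil\log K\rceil$ has a compatible pair with $2k\lceil\log K\rceil$ coarse variables and $\Gamma_{k,L}(P,R)\leq160e$.
\item For every $u\in\N$ there is $c_u>0$, depending only on $u$, with the following property. If $K\geq(8u+8)^2$, then there is an admissible problem for which every pair with $\Gamma_{k,L}(P,R)\leq u$ has at least $c_u\,k\log K$ coarse variables.
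\end{enumerate}
\end{corollary}
\begin{proof}
For (1), add the subspaces of \cref{prop:cover}~(2) with $\omega=1$ and $m=\lceil\log K\rceil$. For (2), let $x=\log K/\log(8u+8)\geq2$ and apply \cref{thm:lowerobl} with $m=\lfloor x\rfloor-1\geq x/3$.
\end{proof}

\subsection{Some remarks}

The optimal pair $(\hat P,\hat R)$ for $\nu=1$ in \cite{NabRoo2026a} corresponds to the leading left singular vectors of $S$. In contrast to the invariant subspace in \cref{thm:upper}, its slowdown cannot be bounded in terms of $k$.

\begin{example}
Let $n=2$, $k=1$, $M=B=I$ and $A=I-S$ with
\[
    S=\begin{bmatrix}\frac12&\frac12\\[1mm]0&\varepsilon\end{bmatrix},\qquad0<\varepsilon\leq\tfrac12.
\]
The problem is admissible because the Frobenius norm of $S$ is less than one. The coarse space spanned by $e_1$ shows that $\sigma_2(S^\nu)\leq\varepsilon^\nu$. Since $SS^H$ is not diagonal, $e_1$ does not belong to $\calU=\calR(\hat P)$. Hence $\norm{Q_\calU S^\nu}\geq2^{-\nu}\norm{Q_\calU e_1}$ with $Q_\calU e_1\neq0$. Letting $\ell\to\infty$ gives $\Gamma_{1,\infty}(\hat P,\hat R)\geq\log_2(1/\varepsilon)$.
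\end{example}

\begin{remark}
\Cref{thm:lower} is not caused by a lack of diagonalizability. Replace its matrix $S$ by $(1-\varepsilon)S$, and then by any sufficiently close matrix $\widetilde S$. The finitely many bounds $\tau_k(\ell_j)\leq q^j$ are preserved. We have $\norm{QS^t}\leq\norm{Q\widetilde S^t}+\norm{S^t-\widetilde S^t}$ for every orthogonal projection $Q$, so for small $\varepsilon$ the estimate \cref{eq:slack} still holds with a constant less than one. The lower bound therefore holds on a nonempty open set of matrices, which contains matrices with distinct nonzero eigenvalues.
\end{remark}

\begin{remark}\label{rem:other}
For any pair we have $\norm{(I-\Pi)x}\geq\norm{Q_{\calR(\Pi)}x}$, and thus
\[
    \norm{E^{\nu,0}(P,R)}_B^2\geq\norm{E^{\nu,0}(P,R_*)}_B^2=\norm{E_+^{\nu,\nu}(P,R_*)}_B.
\]
So for the cycle $E^{\nu,0}=E_+^{\nu,0}$ with tolerances $e^{-\ell}$, \cref{cor:staircase} holds even if the infimum is taken over all pairs. The upper bounds for compatible pairs also apply to $E^{\nu_1,\nu_2}$. Suppose that some pair with $k$ coarse variables has $\norm{E^{\nu_1,\nu_2}}_B\leq e^{-\ell}$, where $1\leq\ell\leq L$. Then $\tau_k(\ell)\leq\nu_1+\nu_2$ by \cref{prop:facts}~(3). Hence a compatible pair $(P,R)$ satisfies $\norm{E^{\nu,\nu'}(P,R)}_B\leq e^{-\ell}$ for all $\nu\geq(\nu_1+\nu_2)\Gamma_{k,L}(P,R)$ and all $\nu'$.
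\end{remark}

\begin{remark}
To reach the order $k^{1/m}$, \cref{thm:lower} uses extremely small tolerances. By \cref{cor:staircase} this is unavoidable for noninteger $\theta$. If the smallest tolerance of interest is $\varepsilon$, then \cref{cor:klogk}~(1) needs only $O(k\log\log(1/\varepsilon))$ coarse variables. Like the optimal operators in \cite{NabRoo2026a}, our pairs are in general dense, and the cost of computing them is not part of the slowdown.
\end{remark}

\section{Conclusions}

We have determined how much of the simultaneous optimality of transfer operators remains when $B$-normality is replaced by the smoothing assumption. If all tolerances up to $e^{-2}$ are considered, the best compatible pair with $\lfloor\theta k\rfloor$ coarse variables loses a factor of order $k^{1/\lfloor\theta\rfloor}$ in the number of smoothing steps in the worst case. With exactly $k$ coarse variables, a dominant invariant subspace and its compatible restriction attain this order in every $B$-norm in which the smoother is a strict contraction. For the symmetric cycle and sufficiently large systems, oblique coarse-grid corrections reduce the exponent to order $\theta^{-2}$. A bounded worst-case slowdown costs order $k\log k$ coarse variables in either case.

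The constants have not been optimized, and two questions are left open. For integer $\theta$ and $L$ much smaller than $k^2$, our bounds for compatible pairs do not match. For arbitrary pairs, the exponent is known only up to an absolute factor, and the construction requires $n\geq6g^2k$.

\begin{thebibliography}{99}

\bibitem{Ali2025}
{\sc A.~Ali, J.~Brannick, K.~Kahl, O.~A. Krzysik, J.~B. Schroder, and B.~S. Southworth},
{\em Generalized optimal AMG convergence theory for nonsymmetric and indefinite problems},
SIAM J. Sci. Comput. (2025).

\bibitem{BakEmbSab2015}
{\sc J.~Baker, M.~Embree, and J.~Sabino},
{\em Fast singular value decay for Lyapunov solutions with nonnormal coefficients},
SIAM J. Matrix Anal. Appl., 36 (2015), pp.~656--668.

\bibitem{Bar1995}
{\sc A.~I. Barvinok},
{\em Problems of distance geometry and convex properties of quadratic maps},
Discrete Comput. Geom., 13 (1995), pp.~189--202.

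\bibitem{BraCaoKahFalHu2018}
{\sc J.~Brannick, F.~Cao, K.~Kahl, R.~D. Falgout, and X.~Hu},
{\em Optimal interpolation and compatible relaxation in classical algebraic multigrid},
SIAM J. Sci. Comput., 40 (2018), pp.~A1473--A1493.

\bibitem{HorJoh1991}
{\sc R.~A. Horn and C.~R. Johnson},
{\em Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{Krz2025}
{\sc O.~A. Krzysik et al.},
{\em Optimal transfer operators in algebraic two-level methods for nonsymmetric and indefinite problems},
arXiv:2505.05598, 2025.

\bibitem{LorShu2012}
{\sc T.~Loring and T.~Shulman},
{\em A generalized spectral radius formula and Olsen's question},
J. Funct. Anal., 262 (2012), pp.~719--731.

\bibitem{NabRoo2026a}
{\sc R.~Nabben and L.~Rooch},
{\em Optimal transfer operators for nonsymmetric two-grid methods},
arXiv:2604.21648, 2026.

\bibitem{NabRoo2026b}
{\sc R.~Nabben and L.~Rooch},
{\em Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods},
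arXiv:2604.21815, 2026.

\bibitem{Pat1998}
{\sc G.~Pataki},
{\em On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues},
Math. Oper. Res., 23 (1998), pp.~339--358.

\bibitem{Rot1960}
{\sc G.-C. Rota},
{\em On models for linear operators},
Comm. Pure Appl. Math., 13 (1960), pp.~469--472.

\bibitem{SouMan2024}
{\sc B.~S. Southworth and T.~A. Manteuffel},
{\em On compatible transfer operators in nonsymmetric algebraic multigrid},
SIAM J. Matrix Anal. Appl., 45 (2024).

\bibitem{XuZik2017}
{\sc J.~Xu and L.~Zikatanov},
{\em Algebraic multigrid methods},
Acta Numer., 26 (2017), pp.~591--721.

\bibitem{Yam1967}
{\sc T.~Yamamoto},
{\em On the extreme values of the roots of matrices},
J. Math. Soc. Japan, 19 (1967), pp.~173--178.

\end{thebibliography}

\end{document}
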